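\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\qedsymbol}{$\blacksquare$}

\begin{document}
\title{Which distributions have a unimodal likelihood\\ under truncation at given points?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Without truncation, the likelihood of a log-location-scale family is unimodal whenever the standard density is log-concave. We show that truncation at given points leaves very few families with this property. For doubly truncated samples, unimodality fails in every smooth family except the log-normal and a short arc of generalized beta families. It holds for the log-normal and for all families on the arc near the log-logistic. For left-truncated and right-censored samples, a heavy-tailed family is unimodal if and only if it is of Burr XII type. The log-logistic is therefore the only heavy-tailed family that is unimodal in both settings. When double truncation is combined with censoring on both sides, no family is unimodal.
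\end{abstract}

\section{Preliminaries}

Many two-parameter laws for incomes, lifetimes and rainfall have a distribution function of the form $F(\beta\ln(X/\alpha))$. Here $\alpha>0$ is the scale, $\beta>0$ is the shape, and $F$ is a fixed distribution function on $\R$ with density $f$. The logistic, normal and extreme value choices of $F$ give the log-logistic, log-normal and Weibull families. We shall also meet the Burr XII families \cite{Burr} and the symmetric generalized beta families of the second kind \cite{McDonald},
\begin{align}
\mathrm{Burr}(\kappa):&\qquad 1-F(z)=(1+e^z)^{-\kappa},\\
\mathrm{GB}(p):&\qquad f(z)=\text{const}\cdot(\cosh z)^{-2p}.
\end{align}
The positive indices $\kappa$ and $p$ label the family and are not estimated. Both $\mathrm{Burr}(1)$ and $\mathrm{GB}(1)$ are the log-logistic family.

Throughout, a \emph{family} is given by an arbitrary positive, infinitely differentiable density $f$ on $\R$. Densities related by an increasing affine map give the same family. A family is \emph{heavy-tailed} if $\E X^k=\infty$ for some $k>0$.

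For untruncated data there is a general theory. Pratt \cite{Pratt} and Burridge \cite{Burridge} showed that if $f$ is log-concave, then the log-likelihood is concave in suitable coordinates, even with censored or grouped observations. Log-concavity is not necessary for unimodality, as Copas \cite{Copas} showed for complete Cauchy samples.

Truncation divides the likelihood by a probability that depends on the parameters, and the concavity argument breaks down. Families have consequently been treated one at a time: see \cite{Castillo,Orme} for the normal and \cite{Wingo,Mittal,Kreer15} for the Weibull distribution. Kreer, K{\i}z{\i}lers\"u, Guscott, Schmitz and Thomas \cite{Kreer} gave an existence criterion for the left-truncated log-logistic estimator. They left uniqueness open, although their simulations never produced a second critical point or a saddle, and they named Burr XII as a natural next case. In the other direction, a spurious local optimum was recently constructed for a truncated Cox model \cite{Zilberstein}.

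The observation in \cite{Kreer} raises the question studied here. Is it an instance of a general principle like that of Pratt and Burridge, or is the log-logistic distribution special? We find that it is special, to the point that unimodality under truncation characterizes it among heavy-tailed families. Characterizations by the \emph{form} of the maximum likelihood estimator go back to Gauss (see \cite{Duerinckx}). We know of no earlier characterization of these families by the unimodality of a truncated likelihood.

Section 2 states the theorems, and Section 3 applies them to standard distributions and lists what remains open. The proofs are in Section 4 and the Appendix.

\section{Mathematical results}

\subsection{Scaling property}

Let $0<X_L<X_U\le\infty$ be the given truncation points. Put
\[
x=\ln(X/X_L),\qquad L=\ln(X_U/X_L),\qquad a=\beta\ln(X_L/\alpha).
\]
Before truncation $z=a+\beta x$ has density $f$. The parameter $\theta=(a,\beta)$ ranges over $\R\times(0,\infty)$, and the data lie in the \emph{window} $(0,L)$.

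\begin{lemma}[Scaling]\label{lem:scale}
Replace $x$ by $x_0+kx$, with $k>0$, in the data and in the window. The log-likelihood changes only by an additive constant and a linear change of $(a,\beta)$.
\end{lemma}

\begin{proof}
We have $a+\beta x=(a-\beta x_0/k)+(\beta/k)(x_0+kx)$.
\end{proof}

All bounded windows are therefore equivalent. Each result below holds for every fixed choice of truncation points.

\subsection{The likelihood and its critical points}

The truncated density and distribution function are
\[
g(x)=\frac{\beta f(a+\beta x)}{F(a+\beta L)-F(a)},\qquad G(x)=\int_0^xg(t)\,dt .
\]
An observation $o$ at a point $x\in(0,L)$ may be exact, right-censored or left-censored. Its contribution $l(\theta;o)$ is then $\ln g(x)$, $\ln(1-G(x))$ or $\ln G(x)$ respectively. A sample has log-likelihood $\ell(\theta)=\sum_{i=1}^N l(\theta;o_i)$. In a \emph{weighted} sample the terms carry positive real weights. Our two main sampling schemes are
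\begin{itemize}
\item[(DT)] double truncation: $L<\infty$, and all observations are exact;
\item[(LT)] left truncation: $L=\infty$, and observations are exact or right-censored.
\end{itemize}

A family is \emph{unimodal} for a scheme if the following holds for every sample with at least two different observations: $\ell$ has at most one critical point, and any critical point is the global maximum. A family is \emph{defective} for a scheme if both of the following occur.
\begin{enumerate}[(a)]
\item For every sufficiently large $N$ there is a nonempty open set of samples of size $N$ for which $\ell$ has a critical point that is not a local maximum.
\item For some weighted sample, $\ell$ has a local maximum at a point $\theta_1$ and $\ell(\theta_2)\ge\ell(\theta_1)$ at some $\theta_2\ne\theta_1$.
\end{enumerate}
Thus in a defective family neither a root of the likelihood equations nor a local maximum can be relied upon to be the unique estimate.

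\subsection{Main theorems}

The first theorem assumes no symmetry, log-concavity or tail behaviour of $f$.

\begin{theorem}[Double truncation]\label{thm:DT}
For the scheme {\rm(DT)}:
\begin{enumerate}[(1)]
\item Every family is defective unless it is the log-normal family or $\mathrm{GB}(p)$ with $2/3\le p<5/4$.
\item The log-normal family is unimodal, and there is $\delta>0$ such that $\mathrm{GB}(p)$ is unimodal whenever $|p-1|<\delta$.
\end{enumerate}
\end{theorem}

The log-normal case of (2) is classical. The rest of (2) shows that the exceptions in (1) really do include an arc of families. For heavy tails, the second theorem gives a complete classification.

\begin{theorem}[Left truncation]\label{thm:LT}
For the scheme {\rm(LT)}:
\begin{enumerate}[(1)]
\item $\mathrm{Burr}(\kappa)$ is unimodal for every $\kappa>0$.
\item Every other heavy-tailed family is defective.
\item More precisely, suppose that a family is neither defective nor of Burr XII type, and let $H=-\ln(1-F)$. Then $\sqrt H$ is convex and $\ln H$ is concave on $\R$.
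\end{enumerate}
\end{theorem}

The case $\kappa=1$ of (1) contains the uniqueness left open in \cite{Kreer}. By (3), outside the Burr XII class $H$ must grow at least quadratically, as for the log-normal, and at most exponentially, as for the Weibull distribution.

\begin{corollary}[Characterization of the log-logistic family]\label{cor}
A heavy-tailed family is unimodal for both {\rm(DT)} and {\rm(LT)} if and only if it is log-logistic. Every family other than the log-logistic and the log-normal is defective for at least one of the two schemes.
\end{corollary}

The last theorem shows that even the log-logistic family fails once the schemes are enlarged. By its second part, the Pratt--Burridge theorem extends to doubly truncated data for no family at all.

\begin{theorem}[Larger schemes]\label{thm:large}
\leavevmode
\begin{enumerate}[(1)]
\item If right-censored observations are admitted in {\rm(DT)}, every family other than the log-normal is defective.
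\item If left-censored observations are admitted as well, every family is defective.
\item If in {\rm(LT)} each observation may be truncated at either of two given distinct points, every heavy-tailed family is defective.
\end{enumerate}
\end{theorem}

\section{Applications}

\subsection{Standard distributions}

Theorem \ref{thm:DT} excludes every asymmetric $f$, and with it most lifetime models. Table \ref{tab} collects the consequences. The Weibull entry for (LT) is known, and it is recalled after the proof of Lemma \ref{lem:burr}.

\begin{table}[ht]
\centering
\caption{Standard families under the two schemes. A dash marks a case not decided here.}\label{tab}
\begin{tabular}{|l|c|c|}\hline
Family & (DT) & (LT)\\\hline
log-logistic & unimodal & unimodal\\
log-normal & unimodal & --\\
Weibull & defective & unimodal\\
$\mathrm{Burr}(\kappa)$, $\kappa\ne1$ & defective & unimodal\\
$\mathrm{GB}(p)$, $0<|p-1|<\delta$ & unimodal & defective\\
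$\mathrm{GB}(p)$, $p<2/3$ or $p\ge5/4$ & defective & defective\\
Fr\'echet; Dagum with index $\ne1$ & defective & defective\\
log-Student, including log-Cauchy & defective & defective\\\hline
\end{tabular}
\end{table}

For example, take a doubly truncated Weibull sample of any sufficiently large size. With positive probability its likelihood equations have a solution that is not a maximum, even though the model is correct.

\subsection{Outlook}

Our $\delta$ comes from a compactness argument, and we have not determined exactly which $p\in[2/3,5/4)$ are unimodal for (DT). For light-tailed families under (LT) we obtain necessary conditions only. Finally, the theorems concern all samples, and they do not say how often a bad sample occurs under a given true parameter.

\section{Proofs of the results of Section 2}

\subsection{A pointwise second-order condition}

Fix a scheme and a parameter $\theta_0$. For an observation $o$ and a direction $\xi\in\R^2$ put
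\[
\sigma(o)=\nabla l(\theta_0;o),\qquad \tau_\xi(o)=\xi^{\mathsf T}\nabla^2l(\theta_0;o)\,\xi .
\]
All our negative results come from the condition
\begin{equation}\tag{C}
\text{for each $\xi$ there is $\lambda\in\R^2$ such that }\ \tau_\xi(o)\le\lambda\cdot\sigma(o)\ \text{ for all $o$.}
\end{equation}
A change of coordinates adds a linear function of $\sigma$ to $\tau_\xi$, so (C) does not depend on the coordinates. Call $\theta_0$ \emph{regular} if the two components of $\sigma$ are linearly independent on the exact observations from one window.

\begin{lemma}\label{lem:C}
If {\rm(C)} fails at a regular point, the family is defective.
\end{lemma}

\begin{proof}
Let $P$ be the law under $\theta_0$ of an exact observation. If the window is unbounded, censor this observation at a fixed point $b$, so large that the components of $\sigma$ are independent on $(0,b)$. Then $\int\sigma\,dP=0$, and $\int\nabla^2l\,dP=-\int\sigma\sigma^{\mathsf T}dP$ is negative definite. The mean of a random vector lies in the convex hull of its range. Hence some finitely supported probability measure $\mu_0$ gives the same three integrals. In particular, the scores on its support span $\R^2$.

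Let (C) fail for $\xi$. We claim that the convex hull of the points $(\sigma(o),\tau_\xi(o))$ meets the ray $\{0\}\times(0,\infty)$. Otherwise a separating plane gives $(\lambda,c)\neq0$ with $c\ge0$ and $c\tau_\xi\le\lambda\cdot\sigma$. A nonzero function $\lambda\cdot\sigma$ of mean zero takes negative values, so $c>0$, contrary to the choice of $\xi$. Thus there is a finitely supported probability measure $\mu_1$ with $\int\sigma\,d\mu_1=0$ and $\int\tau_\xi\,d\mu_1>0$.

Write $\ell_\mu=\int l\,d\mu$ and $\mu_t=(1-t)\mu_0+t\mu_1$. The point $\theta_0$ is critical for every $\ell_{\mu_t}$, and the largest eigenvalue of the Hessian there is convex in $t$. So for some $t_*\in(0,1)$ this eigenvalue is negative when $t<t_*$ and positive when $t>t_*$.

(a) The determinant of the Hessian is a nonzero polynomial in $t$. Choose $t\in(t_*,1)$ at which it does not vanish. By the implicit function theorem, a nondegenerate critical point with a positive eigenvalue persists when the weights are rounded to multiples of $1/N$, for $N$ large. It also persists when the resulting $N$ observations are moved slightly.

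(b) Suppose that in every weighted sample each local maximum point is the only global maximum point. Then $\theta_0$ maximizes $\ell_{\mu_t}$ for $t<t_*$, hence also for $t=t_*$, and it does so uniquely. Let $\mu$ range over the positive weights near $\mu_{t_*}$ on the same finite support. The maximum of $\ell_\mu$ on a small closed disc about $\theta_0$ is attained in the interior. It is therefore attained at a unique point $\hat\theta(\mu)$, which is continuous in $\mu$.

Since the scores span $\R^2$, the set $\{(\theta,\mu):\nabla\ell_\mu(\theta)=0\}$ is, near $(\theta_0,\mu_{t_*})$, a manifold of the same dimension as the space of weights. By invariance of domain, the image of $\mu\mapsto(\hat\theta(\mu),\mu)$ is open in this manifold. It then contains $(\theta_0,\mu_t)$ for some $t>t_*$, although $\theta_0$ is not a maximum for such $t$. This is a contradiction.
\end{proof}

The advantage of (C) is that it passes to degenerate limits.

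\begin{lemma}\label{lem:limit}
Suppose that, for each observation $o$, we have $(\sigma_n(o),\tau_n(o))\to(\sigma(o),\tau(o))$ and $\tau_n(o)\le\lambda_n\cdot\sigma_n(o)$ for all large $n$. Suppose that on the exact observations the components of $\sigma$ are continuous, linearly independent, and of mean zero under a positive density. Then $\tau\le\lambda\cdot\sigma$ for some $\lambda$.
\end{lemma}

\begin{proof}
If $\lambda_n$ were unbounded, a subsequence of $\lambda_n/|\lambda_n|$ would converge to a unit vector $e$ with $e\cdot\sigma\ge0$, which is impossible. So we may take a limit point of $\lambda_n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:DT}}

Put
\[
\psi=-\ln f,\qquad u=\psi',\qquad W=uu''-2u'^2,\qquad H=-\ln(1-F),\qquad h=H'.
\]
If $\theta_0$ is not regular, then $uv$ is constant on $(a,a+\beta L)$ for some nonzero affine function $v$. Differentiating twice gives $u'v+uv'=0=u''v+2u'v'$, so $W=0$ on that interval. In the next three lemmas we assume that the family is not defective for (DT). By Lemmas \ref{lem:scale} and \ref{lem:C}, condition (C) then holds on every bounded window whose image on the $z$-axis contains a point with $W\ne0$.

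\begin{lemma}[Short windows]\label{lem:ode}
$W$ has no zeros, and there are constants $A,B$ such that
\begin{equation}\label{ode}
u''=Auu'+Bu^3\qquad\text{on }\R .
\end{equation}
\end{lemma}

\begin{proof}
Let $u(z_0)W(z_0)\ne0$. Since $(u'/u^2)'=W/u^3$, near $z_0$ we can write $u''/u^3=Y(u'/u^2)$ with $Y$ smooth. The functions
\[
\theta_1=\beta u(a),\qquad\theta_2=\beta^2u'(a)
\]
have Jacobian $-\beta^2W(a)$, so they are coordinates near $(a,\beta)=(z_0,1)$. In them,
\[
\Psi(x):=\psi(a+\beta x)-\psi(a)=\theta_1x+\theta_2\frac{x^2}2+\theta_1^3\,Y\!\Big(\frac{\theta_2}{\theta_1^2}\Big)\frac{x^3}6+O(x^4),
\]
and the expansion may be differentiated in $\theta$. On the window $(-\epsilon,\epsilon)$ we have $l=-\Psi-\ln\int e^{-\Psi}$, and hence
\[
\partial_jl=\E\,\partial_j\Psi-\partial_j\Psi,\qquad
\partial_2^2l=\E\,\partial_2^2\Psi-\partial_2^2\Psi-\operatorname{Var}(\partial_2\Psi).
\]
Put $x=\epsilon y$ and let $\epsilon\to0$. The law of $y$ tends to the uniform law on $(-1,1)$, and the variance is $O(\epsilon^4)$. Therefore
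\[
\epsilon^{-1}\partial_1l\to-y,\qquad
\epsilon^{-2}\partial_2l\to-\tfrac12\big(y^2-\tfrac13\big),\qquad
\epsilon^{-3}\partial_2^2l\to-\frac{Y''}{6\theta_1}\,y^3 .
\]
By Lemma \ref{lem:limit}, the last limit is at most a linear combination of $y$ and $y^2-\frac13$ on $(-1,1)$. Both sides have integral zero, so they are equal, and $Y''=0$. Thus \eqref{ode} holds on $\{uW\ne0\}$ with locally constant $A$ and $B$.

At a point where $u=0$ and $W\ne0$, the zero of $u$ is simple. Let $A_\pm,B_\pm$ be the constants on its two sides. By smoothness, $(A_+-A_-)uu'+(B_+-B_-)u^3$ vanishes there to infinite order. Since $uu'$ and $u^3$ vanish to orders one and three, the constants agree. So \eqref{ode} holds with fixed constants on each component of $\{W\ne0\}$. On such a component it gives
\[
W'=uu'''-3u'u''=AuW .
\]
Hence $W$ cannot tend to zero at a finite endpoint, and $\{W\ne0\}$ is either $\R$ or empty.

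If it were empty, then $1/u$, whose second derivative is $-W/u^3$, would be affine on each component of $\{u\ne0\}$. Such a component could have no finite endpoint. Then $f$ would be monotone on $\R$, which is impossible for a density.
\end{proof}

\begin{lemma}[Long windows]\label{lem:long}
The family is log-normal or $\mathrm{GB}(p)$ for some $p>0$.
\end{lemma}

\begin{proof}
As $f$ is not monotone, $u$ has a zero $z_0$, and it is simple because $W\ne0$. Equation \eqref{ode} is invariant under $u(z)\mapsto-u(2z_0-z)$, so by uniqueness $f$ is symmetric about $z_0$. A second zero would make $f$ periodic. We may therefore take $z_0=0$, and then $u>0$ on $(0,\infty)$.

On $(0,\infty)$ regard $w=u^2/2$ as a function of $t=\psi(z)-\psi(0)\in(0,\infty)$. Then $w_t=u'$, and \eqref{ode} becomes the linear equation
\[
w_{tt}=Aw_t+2Bw,\qquad w(0)=0,\qquad w_t(0)=C>0 .
\]
Since $w$ stays positive, the characteristic roots are real. Call them $-s$ and $-r$, with $s\le r$. Then
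\[
w=C\,\frac{e^{-st}-e^{-rt}}{r-s}\qquad(w=Cte^{-st}\ \text{ if }r=s).
\]
As $z\to\infty$ we have $(1/u)'=-w_t/(2w)\to s/2$, so $s\ge0$. If $s=0$, then $u'=C-ru^2/2$. This gives the normal density for $r=0$, and $\mathrm{GB}(1/r)$ for $r>0$.

It remains to exclude $s>0$. Put $\gamma=2/s$. We have $w\le Cte^{-st}$, and integrability of $f$ means $\int^\infty e^{-t}w^{-1/2}dt<\infty$. Hence $\gamma>1$. The limit of $(1/u)'$, symmetry, and the monotonicity of the tails give
\[
zu\to\gamma,\qquad z^2u'\to-\gamma,\qquad zf\to0,\qquad z^2f'\to0\qquad(|z|\to\infty).
\]

Use the window $(c,b)$ at $(a,\beta)=(0,1)$, and let $b\to\infty$. The derivatives of $l$ of first and second order tend to those of $\ln\beta-\psi(a+\beta x)+H(a+\beta c)$. In the direction $(v_0,q)$, with $v(x)=v_0+qx$, they are
\[
\sigma_v(x)=q-u(x)v(x)+h(c)v(c),\qquad
\tau_v(x)=-q^2-u'(x)v(x)^2+h'(c)v(c)^2 .
\]
We have $\int_c^\infty\sigma_vf=0$, and $\sigma_v\not\equiv0$ for $v\ne0$. So (C) holds on $(c,\infty)$ by Lemma \ref{lem:limit}. It extends by continuity to $x=\infty$, where $uv$ and $-u'v^2$ have the limits $\gamma q$ and $\gamma q^2$.

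We now use a two-point measure, suggested by the degenerate Cauchy samples in \cite{Copas}. Let $c$ be large and negative, and write $h=h(c)$, so that $h|c|$ is small. There are $x_0\in(0,1)$ and $\omega\in(0,1)$ such that, with $d=x_0-c$,
\[
1-\gamma\omega=hd,\qquad(1-\omega)u(x_0)=h .
\]
Indeed, the first equation defines $\omega\in(0,1/\gamma)$ as a function of $x_0\in[0,1]$. The left side of the second is then $0$ at $x_0=0$ and exceeds $(1-1/\gamma)u(1)>h$ at $x_0=1$.

Let $\mu$ put mass $1-\omega$ at $x_0$ and mass $\omega$ at $\infty$. For every $v$,
\[
\int\sigma_v\,d\mu=h\,[\,qd-v(x_0)+v(c)\,]=0 .
\]
For $v=x-x_0$, using $h'=h(h-u)$,
\[
\int\tau_v\,d\mu=-1+\gamma\omega+h'(c)d^2=hd\,\big[\,d\,(h-u(c))-1\,\big].
\]
This is positive for large $|c|$, because $d\,(h-u(c))>cu(c)\to\gamma>1$. That contradicts (C).
\end{proof}

\begin{lemma}[The Pareto limit]\label{lem:pareto}
If the family is $\mathrm{GB}(p)$, then $2/3\le p<5/4$.
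\end{lemma}

\begin{proof}
Put $r=1/p$, $b=2p\beta$ and $\varepsilon=e^{-2a}$. The truncated density is proportional to $e^{-bx}(1+\varepsilon e^{-rbx})^{-2p}$. Take $b=1$, $\varepsilon=1/n$ and the window $(0,n)$, and let $n\to\infty$. This is the degeneration to a Pareto law studied in \cite{Kreer}. With $t=e^{-rx}$, dominated convergence gives the limits
\[
l_b=1-x,\quad l_\varepsilon=2p\Big(\frac1{1+r}-t\Big),\quad
l_{bb}=-1,\quad l_{b\varepsilon}=2xt,\quad l_{\varepsilon\varepsilon}=2p\,(t^2-Q),
\]
where
\[
Q=\frac{2p+1}{1+2r}-\frac{2p}{(1+r)^2}=\frac{1+4r+r^2}{(1+2r)(1+r)^2}.
\]
Lemma \ref{lem:limit} in the direction $(c,1)$ gives
\[
-c^2+4cxt+2p\,(t^2-Q)\le\lambda_1(1-x)+\lambda_2\Big(\frac1{1+r}-t\Big)\qquad(x\ge0).
\]
The left side is bounded, so $\lambda_1\le0$. Integrate this inequality and then choose $c=2\E[xt]$. We find that every probability law on $[0,\infty)$ satisfies
\begin{equation}\label{moment}
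\E\,t=\frac1{1+r},\quad\E\,x\le1\qquad\Longrightarrow\qquad 2r\,(\E[xt])^2+\E\,t^2\le Q .
\end{equation}

First take the point mass at $x=r^{-1}\ln(1+r)$. Then \eqref{moment} reads
\[
2(1+2r)\ln^2(1+r)\le r^2(2+r).
\]
We have $\ln(1+r)\ge3r(2+r)/(6+6r+r^2)$, since the difference vanishes at $0$ and has derivative $r^4/[(1+r)(6+6r+r^2)^2]$. Substitution gives $18\le12r+12r^2+r^3$. At $r=4/5$ the right side is $17.792$, so $r>4/5$.

Next let $x_1$ solve $(1-e^{-rx_1})/x_1=r/(1+r)$. The left side decreases to $0$ and exceeds the right side at $x_1=1$, so $x_1>1$. Put mass $1/x_1$ at $x_1$ and the rest at $0$. With $t_1=e^{-rx_1}$,
\[
\E\,x=1,\qquad\E\,t=\frac1{1+r},\qquad\E[xt]=t_1,\qquad\E\,t^2=\frac{1-rt_1}{1+r}.
\]
With $T=(1+r)t_1$, inequality \eqref{moment} becomes $(r-1)/(1+2r)\le T-2T^2$. The right side is at most $1/8$, so $r\le3/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:DT}]
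Statement (1) follows from Lemmas \ref{lem:long} and \ref{lem:pareto}. The truncated normal laws form an exponential family whose natural parameter ranges over a half-plane, so their log-likelihood is strictly concave in that parameter. The rest of statement (2) is proved in the Appendix.
\end{proof}

\subsection{Proof of Theorem \ref{thm:LT}}

The positive part uses the convexity of a log-Laplace transform, a device familiar from the proportional odds model \cite{Hunter}.

\begin{lemma}\label{lem:burr}
For $\mathrm{Burr}(\kappa)$ under {\rm(LT)}, put $e^\nu=\beta e^a/(1+e^a)$. The pair $(\nu,\beta)$ ranges over the convex set $\{\beta>e^\nu\}$. An observation at $x>0$ contributes
\begin{equation}\label{burr}
l=d\,(\ln\kappa+\nu+\beta x)-(\kappa+d)\ln\Big(1+\int_0^xe^{\nu+\beta t}dt\Big),
\end{equation}
where $d=1$ if it is exact and $d=0$ if it is censored. This function of $(\nu,\beta)$ has a negative definite Hessian on all of $\R^2$.
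\end{lemma}

\begin{proof}
We have $(1+e^{a+\beta x})/(1+e^a)=1+\int_0^xe^{\nu+\beta t}dt$, which gives \eqref{burr}. The last logarithm is the log-Laplace transform of a measure on $\R^2$ consisting of an atom at the origin and length measure on $\{1\}\times[0,x]$. Its Hessian is the covariance matrix of a law that is not concentrated on a line, so it is positive definite.
\end{proof}

For the Weibull family, $e^\nu=\beta e^a$ gives $l=d\,(\nu+\beta x)-\int_0^xe^{\nu+\beta t}dt$, which is also strictly concave.

For the converse, assume that the family is not defective for (LT). Define the following functions of $a$:
\[
m=\frac1h,\qquad\varphi=-m'=\frac{H''}{H'^2},\qquad R=-m\varphi',\qquad
\Lambda(x)=H\big(a+m(a)x\big)-H(a).
\]
Thus $\Lambda$ is the cumulative hazard of the truncated law along the curve $\beta=m(a)$, on which the hazard at the truncation point equals one. Where $\varphi'\ne0$ we use $\varphi$ as the variable, and a dot denotes $d/d\varphi$.

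\begin{lemma}\label{lem:pinch}
$\varphi'$ has no zeros, $2\le\ddot R\le4$, and $\Lambda(x)$ is a convex function of $\varphi$ for every $x>0$.
\end{lemma}

\begin{proof}
If $\varphi$ were constant, $m$ would be affine and positive on $\R$, hence constant. Then $H$ would be affine and increasing, contrary to $H>0$. So there is a component $J$ of $\{\varphi'\ne0\}$. For $a\in J$ use the coordinates $(\nu,\varphi)$, where $\beta=e^\nu m(a)$. The cumulative hazard is $\Lambda(e^\nu x)$. Since $h''/h^3=2\varphi^2-R$,
\[
\Lambda(x)=x+\varphi\frac{x^2}2+(2\varphi^2-R)\frac{x^3}6+O(x^4),\qquad
\ln\partial_x\Lambda(x)=\varphi x+(\varphi^2-R)\frac{x^2}2+O(x^3).
\]
At $\nu=0$ this gives, as $x\to0$,
\[
\begin{array}{l|ccc}
&l_\nu&l_\varphi&l_{\varphi\varphi}\\\hline
\text{exact}&1+O(x)&x+O(x^2)&(2-\ddot R)\,x^2/2+O(x^3)\\
\text{censored}&-x+O(x^2)&-x^2/2+O(x^3)&(\ddot R-4)\,x^3/6+O(x^4).
\end{array}
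\]
The point is regular, so (C) gives $l_{\varphi\varphi}\le\lambda_1l_\nu+\lambda_2l_\varphi$ for all observations. The leading terms of the two rows force $\lambda_1\ge0$ and $\lambda_1\le0$. With $\lambda_1=0$, they force $\lambda_2\ge0$ and $\lambda_2\le0$.

Hence $l_{\varphi\varphi}\le0$ for \emph{all} observations, however large $x$ is. For censored observations this is the convexity of $\Lambda(x)$. The last column of the table gives $2\le\ddot R\le4$.

Near a finite endpoint of $J$ the function $\varphi$ is bounded, and so is $\dot R$. The linear equation $dR/da=-h\dot R\,R$ then keeps $R$ away from zero. But $R$ vanishes at such an endpoint. Therefore $J=\R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:LT}]
Statement (1) follows from Lemma \ref{lem:burr}. If $\sqrt H$ is convex, then $H$ grows at least quadratically and $\E X^k<\infty$ for all $k>0$. So (2) follows from (3), which we now prove.

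Taking $H\in(0,\infty)$ as the variable, we have
\begin{equation}\label{flow}
\frac{da}{dH}=m,\qquad\frac{d\ln m}{dH}=-\varphi,\qquad\frac{d\varphi}{dH}=-R .
\end{equation}
As $H\to0$ we have $a\to-\infty$. So $m$ is unbounded near $H=0$, and $\varphi$ is unbounded above there. Being monotone, $\varphi$ decreases from $+\infty$ to a limit $\varphi_\infty$, and $R>0$.

The limit is finite. Otherwise $\ddot R\ge2$ would make $\int_{-\infty}^0d\varphi/R$ finite, and $H$ would be bounded. Consequently $R$ and $\dot R$ extend continuously to $\varphi_\infty$, and \eqref{flow} gives $R(\varphi_\infty)=0$. Also $\varphi_\infty\le0$, since $m>0$ and $m'\to-\varphi_\infty$. There are three cases.

\smallskip
\textbf{Case I:} $\varphi_\infty<0$. Put $\gamma=-1/\varphi_\infty$. Then $zh(z)\to\gamma$ as $z\to\infty$, and so
\[
\Lambda(x)-H(x)\to\gamma\ln m(a)-H(a)\qquad(x\to\infty).
\]
By Lemma \ref{lem:pinch} the limit is convex in $\varphi$. By \eqref{flow} its derivative is
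\[
\frac{\gamma\varphi+1}{R}=\gamma\,\frac{\varphi-\varphi_\infty}{R(\varphi)-R(\varphi_\infty)} .
\]
This is strictly decreasing, because $R$ is strictly convex. So Case I cannot occur.

\smallskip
In the remaining cases $\varphi_\infty=0$, and we write
\[
R=c\varphi+\varphi^2+D(\varphi),\qquad c\ge0,\quad D(0)=\dot D(0)=0,\quad0\le\ddot D\le2 .
\]

\textbf{Case II:} $c>0$. By \eqref{flow}, $\dot m/m=\varphi/R\le1/c$, so $m$ has a positive limit $m_\infty$ as $a\to\infty$. Hence $\Lambda(x)/x\to m(a)/m_\infty$ as $x\to\infty$, and $m$ is convex in $\varphi$. On the other hand,
\[
\ddot m=\frac m{R^2}\,\big(\varphi^2+R-\varphi\dot R\big)=-\frac m{R^2}\int_0^\varphi t\,\ddot D(t)\,dt\le0 .
\]
Thus $\ddot m=0$ and $D\equiv0$. Now $\dot m/m=1/(\varphi+c)$, so $\varphi+c=bm$ for a constant $b>0$. This means $m'=c-bm<0$, whence $m(z)=(c/b)(1+e^{-b(z-z_0)})$ for some $z_0$. Integrating $h=1/m$ gives
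\[
1-F(z)=\big(1+e^{b(z-z_0)}\big)^{-1/c},
\]
and the family is $\mathrm{Burr}(1/c)$.

\smallskip
\textbf{Case III:} $c=0$. Here $\varphi^2\le R\le2\varphi^2$, so $d(1/\varphi)/dH=R/\varphi^2$ lies in $[1,2]$. Since $1/\varphi\to0$ as $H\to0$, we get $H\le1/\varphi\le2H$. Equivalently,
\[
\tfrac12H'^2\le HH''\le H'^2 ,
\]
which says that $\sqrt H$ is convex and $\ln H$ is concave.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}

\begin{proof}
The log-logistic family is unimodal for both schemes by Theorems \ref{thm:DT}(2) and \ref{thm:LT}(1). Consider a family, other than the log-normal, that is defective for neither. By Theorem \ref{thm:DT} it is some $\mathrm{GB}(p)$. It is then heavy-tailed, so by Theorem \ref{thm:LT} it is also some $\mathrm{Burr}(\kappa)$. The Burr density decays like $e^{z}$ on the left and like $e^{-\kappa z}$ on the right, so symmetry forces $\kappa=1$.
\end{proof}

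\subsection{Proof of Theorem \ref{thm:large}}

\begin{proof}
(1) and (2). Take $L=1$. By Theorem \ref{thm:DT} we need only treat the families with $u''=-ruu'$, where $r=0$ for the log-normal and $r=1/p>4/5$ for $\mathrm{GB}(p)$. All their points are regular. By Lemma \ref{lem:C} it suffices to assume that (C) holds everywhere and reach a contradiction.

The coordinates $(\theta_1,\theta_2)$ from the proof of Lemma \ref{lem:ode} now range over the half-plane $\theta_2>0$, and $\Psi$ solves
\[
\Psi'''=-r\Psi'\Psi'',\qquad\Psi(0)=0,\quad\Psi'(0)=\theta_1,\quad\Psi''(0)=\theta_2 .
\]
This extends the model smoothly to a neighbourhood of $\theta=0$, where the law is uniform. By Lemma \ref{lem:limit}, (C) holds at $\theta=0$.

Let $\xi=(-2,6)$, whose score is $v=2x-3x^2$. As $(v^2)'''=6v'v''$, along $\theta=t\xi$ we have
\[
\Psi=-tv-t^2\big(\tfrac r6v^2+\text{a quadratic in }x\big)+O(t^3).
\]
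So for exact observations $\tau_\xi$ equals $\frac r3v^2$ plus a quadratic. Let $\lambda$ be the multiplier in (C), and put $\Gamma=\partial_\xi^2G-\lambda\cdot\nabla G$. Then $\Gamma(0)=\Gamma(1)=0$ and
\[
\Gamma'=v^2+\tau_\xi-\lambda\cdot\sigma=\big(1+\tfrac r3\big)v^2+\text{a quadratic}.
\]
We have $G=x$ and $\partial_\xi G=x^2(1-x)$. For exact, right-censored and left-censored observations, (C) therefore reads, respectively,
\begin{equation}\label{three}
\Gamma'\le x^2(2-3x)^2,\qquad\Gamma\ge-x^4(1-x),\qquad\Gamma\le x^3(1-x)^2 .
\end{equation}
The first two inequalities give $\Gamma=O(x^3)$. Together with $\Gamma(1)=0$ this determines
\[
\Gamma=\big(1+\tfrac r3\big)\big(\tfrac65x^3-3x^4+\tfrac95x^5\big).
\]
As $x\to0$, the first inequality in \eqref{three} requires $\frac65(1+\frac r3)\le\frac43$, that is, $r\le1/3$. This proves (1). The third requires $\frac65(1+\frac r3)\le1$, which fails even for $r=0$. This proves (2).

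(3) By Theorem \ref{thm:LT} we need only treat $\mathrm{Burr}(\kappa)$. Let the truncation points be $-c<0$ and $0$, and use the coordinates $(\nu,\beta)$ of Lemma \ref{lem:burr} for the point $0$. Suppose that (C) holds in the direction of $\beta$.

Consider observations truncated at $0$, with $x\to0$. By \eqref{burr}, $(l_\nu,l_\beta)\sim(1,x)$ for exact ones and $(l_\nu,l_\beta)\sim-\kappa e^\nu(x,x^2/2)$ for censored ones, while $l_{\beta\beta}=O(x^3)$ for both. As in Lemma \ref{lem:pinch}, the point is regular and $\lambda=0$.

Now consider an exact observation truncated at $-c$, with $x\downarrow-c$. Its contribution converges, with its derivatives, to the logarithm of the hazard at $-c$, namely
\[
\ln\kappa+\nu-\beta c-\ln\Big(1-\int_{-c}^0e^{\nu+\beta t}dt\Big).
\]
The second derivative of this expression in $\beta$ is positive. So (C) fails, and Lemma \ref{lem:C} applies.
\end{proof}

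\appendix
\section{Proof of statement (2) in Theorem \ref{thm:DT}}

We first add a boundary to $\mathrm{GB}(p)$. For $\theta=(\eta,\zeta)$ in $\Theta=\R\times[0,\infty)$ put
\[
\beta^2=\eta^2+\zeta,\qquad y(x)=\cosh\beta x+\eta\,\frac{\sinh\beta x}\beta,\qquad g\propto y^{-2p}.
\]
The interior of $\Theta$ is the original model, with $\eta=\beta\tanh a$. On the boundary $y=e^{\eta x}$. On a bounded window $\ln g$ is smooth in a neighbourhood of $\Theta$, and all gradients below refer to this extension. Affine changes of $x$, including reflections, act as smooth changes of coordinates. For a probability measure $\mu$ on the closed window write $\ell_\mu=\int\ln g\,d\mu$.

\begin{lemma}\label{lem:one}
Let $p=1$ and $L=1$. If $\theta\in\Theta$ and $\nabla\ell_\mu(\theta)=0$, then $\nabla^2\ell_\mu(\theta)$ is negative definite.
\end{lemma}

\begin{proof}
Put $\omega=\beta^2$, $k_x=\ln[\sinh(\beta x)/(\beta x)]$ and $k=k_1$. With $\mathcal L(t)=\coth t-1/t$ we have $\partial_\omega k_x=x\mathcal L(\beta x)/(2\beta)$, which is positive for $x>0$ and $\omega\ge0$. So $k$ may replace $\omega$ as a coordinate. We claim that $d^2k_x/dk^2>0$ for $0<x<1$.

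Write $\sinh^2t=\sum_{n\ge1}a_nt^{2n}$, where all $a_n>0$. Then
\[
\rho(t^2):=\frac{t\mathcal L'(t)}{\mathcal L(t)}=\frac{\sinh^2t-t^2}{t\sinh t\cosh t-\sinh^2t}
=\frac{\sum_{n\ge2}a_nt^{2n}}{\sum_{n\ge2}(n-1)a_nt^{2n}} .
\]
Thus $1/\rho(\omega)$ is the mean of $n-1$ under the weights $a_n\omega^n$, $n\ge2$. Its derivative is $\operatorname{Var}(n)/\omega$ for $\omega>0$, and $a_3/a_2$ at $0$. Hence $\rho'<0$ on $[0,\infty)$, and
\[
\partial_\omega\ln\frac{dk_x}{dk}=\frac{\rho(\omega x^2)-\rho(\omega)}{2\omega}=-\frac12\int_{x^2}^1\rho'(\omega s)\,ds>0 .
\]
This proves the claim.

As the other coordinate take $c=\frac12\ln y(1)$, which has a positive derivative in $\eta$ at fixed $\omega$. Then $y$ is proportional to $e^c\sinh\beta x+e^{-c}\sinh\beta(1-x)$. Also $\int_0^1y^{-2}=\sinh\beta/(\beta y(1))$, since $y^{-2}$ is the derivative of $\sinh(\beta x)/(\beta y)$. Therefore
\[
\ln g(x)=k-2\ln\big(x\,e^{c+k_x}+(1-x)\,e^{-c+k_{1-x}}\big).
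\]
For $0<x<1$ the Hessian in $(c,k)$ of the last logarithm is a positive multiple of $dk^2$ plus a positive multiple of $(2\,dc+dk_x-dk_{1-x})^2$. So $\ln g(x)$ has a negative definite Hessian.

At the endpoints $\ln g=\pm2c-k$ is linear, with $k$-derivative $-1$. A measure $\mu$ with a critical point must therefore charge $(0,1)$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:near}
There is $\delta>0$ such that the conclusion of Lemma \ref{lem:one} holds for $|p-1|<\delta$ and all bounded windows.
\end{lemma}

\begin{proof}
Otherwise there are $p_n\to1$, windows $I_n$, measures $\mu_n$ and critical points $\theta_n\in\Theta$ at which the Hessian is not negative definite. We pass to subsequences freely.

\textbf{Case I:} $\beta_n|I_n|$ is bounded. Rescale $I_n$ to $(0,1)$. Then $\theta_n$ is bounded. A limit of $\theta_n$ and a weak limit of $\mu_n$ contradict Lemma \ref{lem:one}.

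\textbf{Case II:} $\beta_n|I_n|\to\infty$. After an affine change we may assume that $\beta_n=1$, that $I_n=(-c_n,b_n)$ with $0\le c_n\le b_n\to\infty$, and that $y$ attains its minimum over $\bar I_n$ at $0$. Use local coordinates $(\varepsilon,\beta)$ in which, up to a constant factor,
\[
y=e^{\beta x}+\varepsilon e^{-\beta x}.
\]
Then $\varepsilon_n\in[0,1]$, and $\varepsilon_n=1$ whenever $c_n>0$. Let $\varepsilon_n\to\varepsilon$ and $c_n\to c\in[0,\infty]$. All the pairs $(x,\varepsilon_n)$ with $x\in\bar I_n$ lie in the closed set
\[
K=\big([0,\infty)\times[0,1]\big)\cup\big(\R\times\{1\}\big).
\]
At $\beta=1$, with $q=1/(e^{2x}+\varepsilon)$, the derivatives of $\ln y$ are
\[
\partial_\varepsilon=q,\quad\partial_\beta=x-2\varepsilon xq,\quad
\partial_\varepsilon^2=-q^2,\quad\partial_\varepsilon\partial_\beta=-2xe^{2x}q^2,\quad
\partial_\beta^2=4\varepsilon x^2e^{2x}q^2 .
\]
On $K$ they are all continuous. All are bounded except the second, which differs from $|x|$ by a bounded function. Also $y\ge e^{|x|}$ on $K$, so the normalizing constants converge together with their derivatives.

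The likelihood equation for $\beta$ now shows that $\int|x|\,d\mu_n$ is bounded. So $\mu_n$ converges weakly to a probability measure $\mu$ with finite mean. For the logistic law truncated to $(-c,\infty)$ we obtain, at $(\varepsilon,1)$, that $\partial_\varepsilon\ell_\mu=0$ and that $\nabla^2\ell_\mu$ is not negative definite. These two facts together are preserved by every change of coordinates that keeps $\beta$ as the second coordinate.

If $c=\infty$, then $\varepsilon=1$ and we use $(a,\beta)$. Here $\ln g=\ln(\beta/2)-2\ln\cosh(a+\beta x)$ has a negative definite Hessian for every $x$, a contradiction.

If $c<\infty$, use $\nu=\ln g(-c)=\ln[2\beta/(1+\varepsilon e^{2\beta c})]$ and $\beta$. Then $\ln g$ is given by \eqref{burr} with $\kappa=d=1$, and with $x+c$ and $2\beta$ in place of $x$ and $\beta$. Its Hessian is negative definite for $x>-c$, and $\ln g(-c)=\nu$ is linear. Since $\partial_\nu\ell_\mu=0$, the measure $\mu$ is not concentrated at $-c$. This is again a contradiction.
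\end{proof}

It remains to pass from local to global. We use the idea of M\"akel\"ainen, Schmidt and Styan \cite{Makelainen}, adapted to a parameter set with boundary.

\begin{proof}[Proof of statement (2)]
Let $|p-1|<\delta$ and $L=1$, and fix a sample with two different values. Let $x_*$ minimize $y$ on $[0,1]$. Then
\[
\tfrac12e^{\beta|x-x_*|}\le y(x)/y(x_*)\le e^{\beta|x-x_*|}\qquad(0\le x\le1).
\]
So $g(x)\le C\beta e^{-2p\beta|x-x_*|}$ for $\beta\ge1$, where $C$ depends only on $p$. The sum $\sum_i|x_i-x_*|$ is at least the range of the sample. Hence $\ell\to-\infty$ at infinity in $\Theta$, and the sets $\Theta_t=\{\theta\in\Theta:\ell(\theta)\ge t\}$ are compact.

Call $\theta\in\Theta$ \emph{stationary} if $\nabla\ell(\theta)\cdot(\theta'-\theta)\le0$ for all $\theta'\in\Theta$. Every stationary point is a strict local maximum in $\Theta$. If the gradient vanishes, this is Lemma \ref{lem:near}. Otherwise $\zeta=0$, $\partial_\eta\ell=0$ and $\partial_\zeta\ell<0$. In that case it follows from $\partial_\eta^2\ell<0$, which holds because the boundary laws form an exponential family.

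Suppose that there are two stationary points. Let $t$ be the supremum of the levels $s$ for which both lie in one component of $\Theta_s$. A nested intersection of compact connected sets is connected, so both lie in one component $Z$ of $\Theta_t$. No point of $Z$ with $\ell=t$ is stationary, because such a point would be isolated in $\Theta_t$.

Let $T(\theta)$ be the point of $\Theta$ nearest to $\theta+\epsilon\nabla\ell(\theta)$. The map $T$ is continuous, and its fixed points are the stationary points. It satisfies $\nabla\ell(\theta)\cdot(T\theta-\theta)\ge|T\theta-\theta|^2/\epsilon$. For small $\epsilon>0$ it follows that
\[
\ell(T\theta)\ge\ell(\theta)+\frac{|T\theta-\theta|^2}{2\epsilon}\qquad(\theta\in Z).
\]
So $T(Z)$ is a compact connected set that contains both points and on which $\ell>t$. This contradicts the choice of $t$.

The maximum of $\ell$ on $\Theta$ is thus attained at the only stationary point. Every critical point in the interior is stationary, so there is at most one, and it is the global maximum.
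\end{proof}

\end{document}
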